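# Dynamic Estimation of Non-Parametric Choice Models with Weights Chosen in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a distribution over rankings from choice data that change over time, when one ranking is added to the model per period. The known guarantee after $T$ periods is $O(1/\sqrt T)$ plus an average of the past data errors, with weights fixed in advance. We show that the weights can be chosen in hindsight. Our primal approach turns any static method into a dynamic one that solves one combinatorial subproblem per period. Up to constants, its error is governed by the static error after $s$ iterations and the $s$-th smallest data error, for the best $s$. This approach also covers maximum likelihood estimation. Our dual approach deterministically builds $T$ rankings that serve all weightings simultaneously, with optimization error $O(\sqrt{\log(eT/s)/s})$ for weights at most $1/s$. We prove matching lower bounds for both approaches.

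## 1 Introduction

A non-parametric choice model describes a market by a distribution over rankings of the products. There are too many rankings to list, so estimation methods generate them one at a time, each by solving an NP-hard subproblem. Refitting the probabilities of rankings already found is a much easier convex problem.

When observations keep arriving, a firm must generate rankings before it knows which observations will matter. Some periods may prove to be corrupted, the market may drift, or a season may return. We ask whether one ranking per period is enough to fit whichever periods are later judged relevant.

**Related literature.** Static estimation was developed by Farias et al. [13], van Ryzin and Vulcano [23] and Bertsimas and Mišić [6]. The closest work to ours is Ho-Nguyen and Kılınç-Karzan [16], who introduced the dynamic problem. For a distance measure $D$ with bounded subgradients, data $p^1,\dots,p^T$ and a target $p$, their Theorems 3.2 and 3.3 give a model $x^T$ with

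$$D(x^T,p)-\min_{x\in X}D(x,p)\le O\Big(\frac1{\sqrt T}\Big)+\frac LT\sum_{t=1}^TD(p^t,p).\tag{1}$$

Here $X$ is the set of models, and $L=2$ for norms. The journal version [17] allows weighted averages, with the weights set by the algorithm. The results of [16] do not cover maximum likelihood.

For static data, the rate $1/\sqrt T$ is that of the approximate Carathéodory theorem [10, 21]. Cutting-plane methods give dimension-dependent geometric rates [11, 22]; see Halbey et al. [14] for recent progress. For static likelihood problems, Zhao and Freund [25] obtain a Frank-Wolfe rate $O(1/(q_{\min}T))$, where $q_{\min}$ is the smallest positive frequency, and Li and Barron [19] analyze a greedy method.

Online learning offers guarantees on intervals [12], against recurring comparators [3], and on a prescribed family $\mathcal F$ of subsequences [7]. On a subsequence of length $s$, the last of these costs about $\sqrt{\log|\mathcal F|/s}$. That is vacuous when $\mathcal F$ contains all subsets of size $s\le T/2$.

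**Our contributions.** None of our theorems requires the data to converge.

- Theorem 3.1 transfers any static rate to the dynamic setting and replaces the average in (1) by an order statistic, losing only constant factors. It uses one subproblem per period and polynomial overhead. It also yields an $O(\log T/T)$ rate for dynamic maximum likelihood.
- Theorem 3.2, our main result, proves (1) for all weight vectors at once, with the same constant $L$. For weights at most $1/s$, the first term becomes $O(\sqrt{\log(eT/s)/s})$. The bound (1) is the case $s=T$.
- Theorem 3.3 shows that both guarantees are optimal up to constants for the Euclidean distance. In particular, deterministic methods cannot avoid the logarithm in Theorem 3.2.

The algorithm of Theorem 3.2 is economical in rankings and subproblems, but its other computations are not polynomial-time. It may also solve $\lceil\frac12\log_2T\rceil$ subproblems to select one ranking. Proposition 3.1 avoids both drawbacks at the price of a dimension-dependent bound.

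**Notation.** We write $[n]=\{1,\dots,n\}$ and let $\Delta_n$ be the probability simplex. The $s$-th smallest of $\delta_1,\dots,\delta_T$ is $\delta_{(s)}$. The indicator function is $\mathbb 1(\cdot)$. Logarithms are natural unless a base is shown, and $C$ denotes absolute constants.

## 2 Data and Model

There are $n$ items and assortments $\mathcal A_1,\dots,\mathcal A_m\subseteq[n]$. Put $N=\sum_j|\mathcal A_j|$ and $k=\max_j|\mathcal A_j|$. A ranking $\sigma$ defines $a(\sigma)\in\{0,1\}^N$, where $a_{ij}(\sigma)=1$ exactly when $i$ is its top item in $\mathcal A_j$. The set of models is $X=\operatorname{conv}\{a(\sigma)\}$.

Let $Z=\prod_j\Delta_{|\mathcal A_j|}$ be the set of all vectors of choice probabilities, and let $Z_0$ be its vertex set. Every $a(\sigma)$ lies in $Z_0$. We write $\mathrm{OPT}(p)=\min_{x\in X}D(x,p)$. Our algorithms access $X$ through the *subproblem*

$$\min_\sigma\ \langle c,a(\sigma)\rangle,\qquad c\in\mathbb R^N.\tag{2}$$

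In period $t$, a data vector $p^t\in Z$ is revealed. It may summarize all observations so far or only the latest batch, and it need not lie in $X$. The data do not depend on the algorithm's random choices. The algorithm starts from an arbitrary $z^0=a(\sigma^0)$ and keeps at most one new ranking per period. We let $X^T$ be the convex hull of the vectors $a(\sigma)$ kept by period $T$.

## 3 Dynamic Estimation with Weights Chosen in Hindsight

We begin with the setting behind (1).

**Assumption 3.1.** There are a compact convex set $Y$ and continuous functions $D_*(\cdot,p)$ such that, for $x,p\in Z$,

$$D(x,p)=\max_{y\in Y}\{\langle x,y\rangle-D_*(y,p)\}\ge0=D(p,p).$$

Moreover, there are constants $B>0$ and $L$ with the following properties.

1. $|\langle y,\xi\rangle|\le B$ for all $y\in Y$ and $\xi\in Z-Z$.
2. For each $M$, some deterministic *$M$-round rule* chooses $y^i\in Y$ from $\xi^1,\dots,\xi^{i-1}$ and ensures $\sum_{i=1}^M\langle y-y^i,\xi^i\rangle\le B\sqrt M$ for all $y\in Y$ and $\xi^1,\dots,\xi^M\in Z-Z$.
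3. $\mathrm{OPT}(p')-\mathrm{OPT}(p)+D_*(y,p')-D_*(y,p)\le L\,D(p',p)$ for all $y\in Y$ and $p,p'\in Z$.

Online Mirror Descent supplies the rule in item 2; see [16, Theorem C.1]. When $D(x,p)=\|x-p\|$, we always take $Y$ to be the dual unit ball, $D_*(y,p)=\langle y,p\rangle$ and $L=2$. For the Euclidean norm, $B=\sqrt{2m}$ is valid.

### 3.1 Primal Approach via Randomized Scheduling

The primal approach does not need Assumption 3.1. It needs a static method and an error measure that is stable in the data.

**Assumption 3.2.** Let $X'\subseteq X$, let $\varphi$ be increasing, and put $\mathcal E(x,p)=\varphi\big(D(x,p)-\min_{X'}D(\cdot,p)\big)$.

1. A known pseudometric $d$ satisfies $|\mathcal E(x,p)-\mathcal E(x,p')|\le d(p,p')$ for all $x\in X'$ and all data $p,p'$.
2. Given data $\tilde p$ and an integer $w\ge1$, a static method solves $w$ subproblems and returns $x\in X'$ with $\mathcal E(x,\tilde p)\le r(w)$. The function $r$ is known and nonincreasing on $(0,\infty)$, with $r(w)\ge\sup\mathcal E$ for $w<1$.

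A *job* of level $l\ge0$ and center $\tilde p$ is a run of the static method on $\tilde p$ with budget $2^l$. We open jobs with probability inversely proportional to their cost, as in Meyerson's algorithm for online facility location [20].

> **Algorithm 1.** In each period $t$:
>
> 1. Let $l_t$ be the least $l\ge0$ such that no previously opened level-$l$ job has a center $\tilde p$ with $d(\tilde p,p^t)\le r(2^l)$.
> 2. With probability $2^{-l_t}/4$, open a job of level $l_t$ with center $p^t$.
> 3. Advance an unfinished job of lowest level, if there is one, by one subproblem.
>
> **Output.** At any time $T$, given an estimate $\hat p$ of the target, return a minimizer $x^T$ of $D(\cdot,\hat p)$ among a fixed initial model in $X'$ and the models of the finished jobs.

The estimate $\hat p$ tells the algorithm which target is wanted. It can be $p^T$, or an average over periods selected afterwards. Changing it costs no subproblems. All proofs for this section are in Appendix B.

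**Theorem 3.1.** *Suppose that Assumption 3.2 holds. Fix the data, $p$, $\hat p$, $s\in[T]$ and $\eta\in(0,1)$, and let $\delta_t=d(p^t,p)$. With probability at least $1-\eta$, Algorithm 1 satisfies*

$$\mathcal E(x^T,p)\le2\,r\Big(\frac{s}{32\log(10/\eta)}\Big)+5\delta_{(s)}+2d(\hat p,p).$$

The algorithm is not told $T$, $s$, $\eta$ or which periods are accurate. The other $T-s$ data vectors are arbitrary. We now insert the static methods of Appendix A.

**Corollary 3.1.** *Let $D(x,p)=\|x-p\|$, $\epsilon_t=\|p^t-p\|$ and $w=s/(32\log(10/\eta))$. With probability at least $1-\eta$,*

$$D(x^T,p)-\mathrm{OPT}(p)\le2B\min\{w^{-1/2},\,2e^{-w/(3N)}\}+10\epsilon_{(s)}+4\|\hat p-p\|.$$

*Furthermore,*

$$\mathbb E\,D(x^T,p)-\mathrm{OPT}(p)\le C\min_{\theta\in\Delta_T}\Big\{B\|\theta\|_2+\sum_t\theta_t\epsilon_t\Big\}+4\|\hat p-p\|.\tag{3}$$

**Remark 3.1.** With uniform $\theta$ and $\hat p=\frac1T\sum_tp^t$, (3) recovers (1) in expectation, up to a constant. It also applies when (1) does not tend to zero. Take $p=\hat p=p^T$.

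- If the data cycle through $R$ regimes, the expected error is $O(B\sqrt{R/T})$.
- If the data move by at most $\nu$ per period, the expected error is $O(B/\sqrt T+B^{2/3}\nu^{1/3})$.

For maximum likelihood, the data are the joint frequencies $q^t\in\Delta_N$ of item-assortment pairs, and $D(x,q)=-\sum_{i,j}q_{ij}\log x_{ij}$. Up to a term free of $x$, this is the weighted Kullback-Leibler divergence, whose curvature constant is infinite [16, Proposition 3.1]. Let $H(q,q')=\|\sqrt q-\sqrt{q'}\|_2$.

**Corollary 3.2.** *Fix $\beta\in(0,1/2]$, and put $\Lambda=2+\log(n/\beta)$ and $H_t=H(q^t,q)$. Algorithm 1 with the static method of Appendix A.2 satisfies*

$$\mathbb E\,D(x^T,q)-\mathrm{OPT}(q)\le2\beta+C\Lambda\Big(\min_{s\in[T]}\Big\{\frac ks+H_{(s)}^2\Big\}+H(\hat q,q)^2\Big).$$

*In particular, suppose $q^t$ is the empirical distribution of the first $\kappa t$ independent draws from $q$. For $T\ge2$, $\beta=1/T$ and $\hat q=q^T$, the expected error is $O\big((k+N/\kappa)\log(nT)/T\big)$.*

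No lower bound on the entries of $q$ is needed, and $q$ need not come from a distribution over rankings.

### 3.2 Dual Approach via Reweighting of Halfspaces

Theorem 3.1 concerns one target at a time, and it needs individual data vectors close to that target. We now serve every weighted average of the data simultaneously.

If we could draw a ranking from the best model for $p^t$ in each period, the draws would meet every halfspace in which those models have substantial mass with a margin. Computing these models takes many subproblems. The next lemma provides a substitute for the draw.

**Lemma 3.1.** *Suppose that Assumption 3.1 holds. Given $g:Z_0\to\mathbb R$, $p'\in Z$ and $\rho\ge0$, one can find without access to $X$ a vector $c$ and a distribution $\mu$ on $Z_0$ with the following properties.*

1. *The mean $\bar\zeta$ of $\mu$ satisfies $D(\bar\zeta,p')\le\rho$.*
2. *If $\mathrm{OPT}(p')\le\rho$, every solution $z=a(\sigma)$ of (2) satisfies $g(z)\ge\mathbb E_\mu g$.*
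3. *If $\rho\ge B$, every $z\in Z_0$ satisfies $g(z)\ge\mathbb E_\mu g$.*

A *trial at tolerance $\rho$* applies the lemma and solves (2). It *succeeds* if $g(z)\ge\mathbb E_\mu g$. A failure proves $\mathrm{OPT}(p')>\rho$.

In period $t$ we obtain a pair $(\mu^t,z^t)$ from a successful trial. To define $g$, let $\zeta^t\sim\mu^t$ be independent auxiliary variables. They appear only inside expectations and are never sampled. Put $\alpha_M=B/\sqrt M$. A *tester* is a triple $(M,h,\chi)$, where

- $M\in[T]$;
- $h$ is an integer multiple of $\alpha_M$ in $[-B-2\alpha_M,\,B-\alpha_M)$;
- $\chi\in\{-1,0,1\}^T$ has fewer than $M$ nonzero entries.

Each tester runs its own copy of the $M$-round rule. At the end of period $t$, it feeds the rule $z^t-z^0$ if $\chi_t=1$, feeds it $z^0-\zeta^t$ if $\chi_t=-1$, and does nothing otherwise. Let $y^t$ be the rule's point at the start of period $t$. The tester's halfspace and weight are

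$$\mathcal H^t=\{z:\langle y^t,z-z^0\rangle<h\},\qquad\omega^1=(16eT/M)^{-M},$$

$$\omega^{t+1}=\omega^t\Big(1+\tfrac12\mathbb 1(\zeta^t\in\mathcal H^t)-\tfrac12\mathbb 1(z^t\in\mathcal H^t)\Big).\tag{4}$$

Reweighting sets that have not been hit is familiar from set cover [1, 8]. Indexing experts by their update times is due to Ben-David et al. [5]. The resulting estimate is a margin analogue of $\varepsilon$-net theorems [15], whose online versions are studied by Alon et al. [2].

> **Algorithm 2.** Given $T\ge2$, in each period $t\in[T]$:
>
> 1. Set $g^t(z)=\mathbb E\sum_{\text{testers}}\omega^t\,\mathbb 1(z\in\mathcal H^t)$, where the expectation is over $\zeta^1,\dots,\zeta^{t-1}$.
> 2. Start from the interval $[0,B]$. Its upper end succeeds for $(g^t,p^t)$ with $z=z^0$.
> 3. Repeat $\lceil\frac12\log_2T\rceil$ times: run a trial for $(g^t,p^t)$ at the midpoint. Make the midpoint the upper end after a success, and the lower end after a failure.
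> 4. Keep the pair $(\mu^t,z^t)$ belonging to the final upper end.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds, and run Algorithm 2 on any data sequence. For every $\theta\in\Delta_T$, with $s=1/\|\theta\|_\infty$, there is $x^\theta\in X^T$ such that, for every $p\in Z$,*

$$D(x^\theta,p)\le CB\sqrt{\frac{\log(eT/s)}s}+\sum_t\theta_t\mathrm{OPT}(p^t)+\max_{y\in Y}\sum_t\theta_t\big(D_*(y,p^t)-D_*(y,p)\big).\tag{5}$$

*Consequently,*

$$D(x^\theta,p)-\mathrm{OPT}(p)\le CB\sqrt{\frac{\log(eT/s)}s}+L\sum_t\theta_tD(p^t,p).\tag{6}$$

*The model $x^\theta$ solves a convex problem over $X^T$ and requires no further subproblems.*

For a norm, the last term of (5) is $\|\sum_t\theta_tp^t-p\|$, so data errors can cancel. In particular, if all $p^t\in X$, the same rankings approximate the average of each of the $\binom Ts$ sets of $s$ periods to within $CB\sqrt{\log(eT/s)/s}$.

**Remark 3.2.** The proof only needs a successful trial at a tolerance $\rho^t\le\mathrm{OPT}(p^t)+B/\sqrt T$. If the data are known to lie in $X$, one trial at $\rho=0$ suffices in each period.

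For a norm and general data, we may instead start at $\max\{0,\rho^{t-1}-\|p^t-p^{t-1}\|\}$, or at $0$ when $t=1$, and add $B/\sqrt T$ after each failure. Since $\mathrm{OPT}$ is 1-Lipschitz, the required inequality is preserved. Let $V=\sum_{t\ge2}\|p^t-p^{t-1}\|$. The increases total at most $\rho^T+V$, and $\mathrm{OPT}\le B$. Hence at most $T+1+\sqrt T(1+V/B)$ subproblems are solved in all. For running averages of equal batches, $V=O(B\log T)$, and the count is $T+o(T)$.

A simpler method has no overhead beyond that of a static method. Suppose the static method attains error $\epsilon_0$ by mixing the solutions of $W$ subproblems. Divide time into blocks of $W$ periods. Independently for each block, choose one of its periods uniformly, and run the static method on that period's data during the next block.

**Proposition 3.1.** *Let $D(x,p)=\|x-p\|$. With probability at least $1-\eta$, this method satisfies, for all $\theta\in\Delta_T$,*

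$$\min_{x\in X^T}\Big\|x-\sum_t\theta_tp^t\Big\|\le\sum_t\theta_t\mathrm{OPT}(p^t)+\epsilon_0+BW\|\theta\|_\infty\Big(2+\log\frac{(T+1)^{N+1}}\eta\Big).$$

By Lemma A.1, we can take $\epsilon_0=B/T$ and $W=O(N\log T)$. For fixed $\eta$, this gives (6) with first term $O(BN^2\log^2T/s)$, using one subproblem per period.

### 3.3 Lower Bounds

Our lower bounds use only the restriction to one new ranking per period. The algorithm may know $X$ and use unlimited computation.

**Theorem 3.3.** *Let $m=1$, $\mathcal A_1=[n]$ and $n=4(T+1)$, so that $X=\Delta_n$. Let distances be Euclidean, so that $B=\sqrt2$.*

*(a) For every randomized algorithm and all $\epsilon_1\ge\dots\ge\epsilon_T\ge0$, there are $p,p^1,\dots,p^T\in X$ with $\|p^t-p\|_2\le\epsilon_t$ and*

$$\mathbb E\operatorname{dist}(p,X^T)\ge\frac1{12}\min\Big\{1,\ \min_{s\in[T]}\big(s^{-1/2}+\epsilon_{(s)}\big)\Big\}.$$

*(b) For every deterministic algorithm and integer $2\le s\le T$, there are $p^1,\dots,p^T\in X$ and $S\subseteq[T]$ of size $s$ with*

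$$\operatorname{dist}\Big(\frac1s\sum_{t\in S}p^t,\,X^T\Big)\ge\frac1{10}\min\Big\{1,\sqrt{\frac{\log(eT/s)}s}\Big\}.$$

Part (a) matches (3), with $\hat p=p^T$, for every nonincreasing sequence of error bounds. Part (b) matches (5) for all $2\le s\le T$.

## A Static Methods

The methods in this appendix are known. We derive their guarantees in the form required by Assumption 3.2.

### A.1 Norm Minimization

The first bound below is from [16, 21]. The second follows the primal recovery principle of [11, 22].

**Lemma A.1.** *For $D(x,p)=\|x-p\|$, Assumption 3.2 holds with $X'=X$, $\varphi$ the identity, $d(p,p')=2\|p-p'\|$ and $r(w)=B\min\{w^{-1/2},2e^{-w/(3N)}\}$.*

*Proof.* Both $D(x,\cdot)$ and $\mathrm{OPT}$ are 1-Lipschitz, which gives $d$. Let $f(y)=\min_{z\in X}\langle y,z-\tilde p\rangle$. Then $f\le\mathrm{OPT}(\tilde p)$ on $Y$. Solving (2) with cost $y^i$ gives a vertex $z^i$ and the supergradient $z^i-\tilde p$ of $f$ at $y^i$.

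If the $w$-round rule chooses the $y^i$ from these supergradients, then
$$\Big\|\frac1w\sum_iz^i-\tilde p\Big\|\le\frac B{\sqrt w}+\frac1w\sum_if(y^i)\le\frac B{\sqrt w}+\mathrm{OPT}(\tilde p).$$

Alternatively, choose the $y^i$ by the center-of-gravity method. For a continuous concave function from a convex body in $\mathbb R^N$ to $[-B,B]$, the best of its first $w$ queries is within $2B(1-1/e)^{w/N}$ of optimal [9, Theorem 2.1]. The function $\tilde f(y)=\min_{i\le w}\langle y,z^i-\tilde p\rangle$ admits the same values and supergradients at the queries, so the guarantee applies to $\tilde f$. By the minimax theorem, $\max_Y\tilde f$ is the distance from $\tilde p$ to $\operatorname{conv}\{z^i\}$. This distance is thus at most $\mathrm{OPT}(\tilde p)+2Be^{-w/(3N)}$.

For each $w$, use the method with the smaller bound. Finally, $\sup\mathcal E\le B\le r(w)$ for $w<1$. ∎

The bound (3) needs only the first method. A polynomial-time cutting-plane method can replace the second, with the corresponding change in $r$.

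### A.2 Maximum Likelihood

Let $u$ be the average of $a(\sigma)$ over $n$ rankings with distinct top items. These rankings are stored in addition to those generated. Put $X'=(1-\beta)X+\beta u$ and $\phi(\sigma)=(1-\beta)a(\sigma)+\beta u$. All coordinates of points in $X'$ lie in $[\beta/n,1]$, and

$$\min_{X'}D(\cdot,q)\le\mathrm{OPT}(q)-\log(1-\beta)\le\mathrm{OPT}(q)+2\beta.\tag{7}$$

We use the greedy method of Li and Barron [19], starting from $\phi(\sigma^0)$. Step $\tau=0,1,\dots$ sets $\gamma=2/(\tau+4)$ and replaces $x$ by the best point of the form $(1-\gamma)x+\gamma\phi(\sigma)$. Since $a(\sigma)$ is binary, this step is exactly (2) with

$$c_{ij}=-q_{ij}\log\Big(1+\frac{\gamma(1-\beta)}{(1-\gamma)x_{ij}+\gamma\beta u_{ij}}\Big).$$

**Lemma A.2.** *Assumption 3.2 holds with $\varphi=\sqrt{\cdot}$, $d=3\sqrt\Lambda\,H$ and $r(w)=\sqrt{8k\Lambda/(w+4)}$.*

*Proof.* Let $x^*$ minimize $D(\cdot,q)$ on $X'$, and let $G(x)=D(x,q)-D(x^*,q)\le\Lambda$. Optimality gives

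$$\sum_{i,j}q_{ij}x_{ij}/x^*_{ij}\le1\qquad\text{for all }x\in X'.\tag{8}$$

The average of $\phi(\sigma)$ over all rankings has coordinates at least $1/(2k)$. Hence $\sum q_{ij}/x^*_{ij}\le2k$.

*Rate.* Draw $\sigma$ so that $\mathbb E\phi(\sigma)=x^*$. Fix a coordinate and write $v=1/x^*_{ij}$, $\varrho=vx_{ij}$ and $F=v\phi_{ij}(\sigma)$. Then $F\in[0,v]$ and $\mathbb EF=1$. Bound the concave function $\log(1+\gamma F/\varrho)$ below by its chord on $[0,v]$, and use $-\log(1-\gamma)\le\gamma+\gamma^2$. This gives

$$\Gamma:=(1-\gamma)\log\varrho-\mathbb E\log\big((1-\gamma)\varrho+\gamma F\big)\le\gamma+\gamma^2-\gamma\log\varrho-\frac1v\log\Big(1+\frac{\gamma v}\varrho\Big).$$

If $\gamma v\ge1$, then $\varrho\ge\beta/n$ gives $\Gamma\le\gamma\Lambda\le\gamma^2v\Lambda$. If $b:=\gamma v<1$, concavity gives
$$\log(1+b/\varrho)\ge-(1-b)\log(1-b)-b\log\varrho\ge b(1-b)-b\log\varrho,$$
so $\Gamma\le\gamma^2+\gamma^2v\le\gamma^2v\Lambda$.

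The greedy choice is at least as good as the random one. Summing with weights $q_{ij}$ therefore shows that the next iterate satisfies $G(x^+)\le(1-\gamma)G(x)+2k\Lambda\gamma^2$. By induction, $G\le8k\Lambda/(w+4)$ after $w$ steps. Also $r(w)^2\ge\Lambda$ for $w<1$.

*Stability.* Put $h_{ij}=\log(x^*_{ij}/x_{ij})$, so that $|h_{ij}|\le\Lambda-2$ and $G:=G(x)=\langle q,h\rangle$. The scalar inequality $e^{-h}-1+h\ge h^2/(2+|h|)$ and (8) give $\sum q_{ij}h_{ij}^2\le\Lambda G$.

Let $G'=\mathcal E(x,q')^2\ge\langle q',h\rangle$ and $b=\sqrt\Lambda\,H(q,q')$. Coordinatewise,
$$q-q'=2\sqrt q(\sqrt q-\sqrt{q'})-(\sqrt q-\sqrt{q'})^2.$$
Cauchy-Schwarz now yields $G\le G'+2b\sqrt G+b^2$. Thus $(\sqrt G-b)^2\le G'+2b^2$, and $\sqrt G\le\sqrt{G'}+3b$. Exchanging $q$ and $q'$ finishes the proof. ∎

## B Proofs for Section 3

*Proof of Theorem 3.1.* Put $\lambda=\log(10/\eta)$ and $\delta=\delta_{(s)}$. If $s<16\lambda$, the claim follows from the convention on $r$. Otherwise, let $J\ge0$ be the largest integer with $2^J\le s/(16\lambda)$. Let $l$ be the least $i\in\{0,\dots,J\}$ with $r(2^i)<2\delta$, or $l=J$ if there is none. With $W=2^l$,

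$$s\ge16\lambda W,\qquad r(2^i)\ge2\delta\ \text{ for }i<l,\qquad r(W)\le r\big(s/(32\lambda)\big)+2\delta.\tag{9}$$

Call a level-$l$ job *good* if its center is within $r(W)+\delta$ of $p$. We show that a good job finishes by period $T$ with probability at least $1-\eta$.

Let $b_t$ be the budget of the job opened in period $t$ if there is one of level at most $l$, and let $b_t=0$ otherwise. Then $b_t\in[0,W]$. The level $l_t$ is determined by the past, and the conditional mean of $b_t$ is $\frac14\mathbb 1(l_t\le l)$. Convexity of the exponential gives

$$\mathbb E[e^{b_t/W}\mid\text{past}]\le e^{1/(2W)},\qquad\mathbb E[e^{-b_t/W}\mid\text{past}]\le e^{-\mathbb 1(l_t\le l)/(8W)}.\tag{10}$$

*A good job opens early.* Fix $s$ periods with $\delta_t\le\delta$. Let $S$ consist of the first $\lceil s/2\rceil$ of them, and let $t_1=\max S$. Suppose no good job has opened by the end of period $t_1$. Then the following hold.

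- Every $t\in S$ has $l_t\le l$. Otherwise an earlier level-$l$ job would have its center within $r(W)$ of $p^t$, and it would be good.
- No $t\in S$ opens a level-$l$ job, since it would be good.
- For each $i<l$, at most one $t\in S$ opens a level-$i$ job, since the data in $S$ are pairwise within $2\delta\le r(2^i)$.

Hence $\sum_{t\in S}b_t<W$, and
$$\exp\Big(\sum_{t\in S}\Big(\frac{\mathbb 1(l_t\le l)}{8W}-\frac{b_t}W\Big)\Big)\ge e^{s/(16W)-1}\ge e^{\lambda-1}.$$
By (10), the left side has expectation at most 1. So this event has probability at most $e^{1-\lambda}$.

*Early jobs finish.* Let $Q_t$ be the remaining work in jobs of level at most $l$ after period $t$. These jobs have priority, so $Q_0=0$ and $Q_t=\max\{Q_{t-1}+b_t-1,0\}$.

Suppose $Q_t>0$ for all $t\in[t_1,T]$, and let $t_0<t_1$ be the last time with $Q_{t_0}=0$. Then
$$\sum_{t=t_0+1}^Tb_t>T-t_0\ge T-t_1+1\ge s/2.$$
For $i=\lfloor(T-t_0)/W\rfloor\ge8\lambda-1$, the sum of $b_t$ over the last $\min\{T,(i+1)W\}$ periods therefore exceeds $iW$. For fixed $i$, this has probability at most $e^{(i+1)/2-i}$ by (10). Summing over $i\ge8\lambda-1$ gives at most $7e^{-4\lambda}$.

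*Conclusion.* The two failure probabilities total at most $10e^{-\lambda}=\eta$. Outside these events, a good job opens by period $t_1$ and finishes by period $T$. Its model $x$ satisfies $\mathcal E(x,p)\le2r(W)+\delta$. The output rule gives $\mathcal E(x^T,\hat p)\le\mathcal E(x,\hat p)$, so $\mathcal E(x^T,p)\le\mathcal E(x,p)+2d(\hat p,p)$. Now apply (9). ∎

*Proof of Corollary 3.1.* The first bound follows from Theorem 3.1 and Lemma A.1. Integrating its tail bounds the expected error by $CB/\sqrt s+10\epsilon_{(s)}+4\|\hat p-p\|$ for each $s$.

Given $\theta$, let $\bar\epsilon=\sum_t\theta_t\epsilon_t$. The set $\{t:\epsilon_t\le2\bar\epsilon\}$ has $\theta$-mass at least $1/2$. Its size $s$ thus satisfies $1/2\le\sqrt s\,\|\theta\|_2$ and $\epsilon_{(s)}\le2\bar\epsilon$. This proves (3). ∎

*Proof of Corollary 3.2.* Apply Theorem 3.1 with Lemma A.2, square the bound, integrate its tail, and add (7).

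For independent observations, apply this conditionally on the data. We have
$$\mathbb EH_t^2\le\sum_{q_{ij}>0}\frac{\mathbb E(q^t_{ij}-q_{ij})^2}{q_{ij}}\le\frac N{\kappa t}.$$
For $s=\lceil T/4\rceil$, $H_{(s)}^2$ is at most twice the average of $H_t^2$ over the last $\lceil T/2\rceil$ periods. Hence $\mathbb EH^2_{(s)}\le4N/(\kappa T)$. ∎

*Proof of Lemma 3.1.* The set $K=\{x\in Z:D(x,p')\le\rho\}$ is compact and convex, and it contains $p'$. Let $\gamma$ be the least value of $g$ for which $\operatorname{conv}\{z\in Z_0:g(z)\le\gamma\}$ meets $K$. Choose $\mu$ supported on $\{g\le\gamma\}$ with mean in $K$. Then $\mathbb E_\mu g\le\gamma$.

If $\gamma=\min g$, take $c=0$; every $z\in Z_0$ then satisfies $g(z)\ge\mathbb E_\mu g$. This case occurs when $\rho\ge B$, because $D(x,p')\le D(p',p')+B=B$ on $Z$.

Otherwise, $\operatorname{conv}\{z\in Z_0:g(z)<\gamma\}$ is a nonempty polytope disjoint from $K$. Strict separation gives $c$ with $\langle c,z\rangle>\max_{x\in K}\langle c,x\rangle$ whenever $g(z)<\gamma$. If $\mathrm{OPT}(p')\le\rho$, then $X$ meets $K$. A solution $z$ of (2) then has $\langle c,z\rangle\le\max_{x\in K}\langle c,x\rangle$, and so $g(z)\ge\gamma$. ∎

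*Proof of Theorem 3.2.* The pairs $(\mu^t,z^t)$ are deterministic. In each bisection the lower end is at most $\mathrm{OPT}(p^t)$, and the final interval has length at most $B/\sqrt T$. Writing $\bar\zeta^t=\mathbb E\zeta^t$, we obtain

$$g^t(z^t)\ge\mathbb E_{\mu^t}g^t,\qquad D(\bar\zeta^t,p^t)\le\mathrm{OPT}(p^t)+B/\sqrt T.\tag{11}$$

*Step 1: the expected total weight is at most 1.* Let $\Phi^t=\mathbb E\sum_{\text{testers}}\omega^t$. For each $M$, there are at most $2\sqrt M+2\le4^M$ values of $h$ and at most $(2eT/M)^M$ vectors $\chi$. Hence $\Phi^1\le\sum_M2^{-M}\le1$.

Both $\omega^t$ and $\mathcal H^t$ are independent of $\zeta^t$. By (4) and (11),
$$\Phi^{t+1}-\Phi^t=\tfrac12\big(\mathbb E_{\mu^t}g^t-g^t(z^t)\big)\le0.$$
Thus $\Phi^{T+1}\le1$.

*Step 2: little mass lies far beyond the kept rankings.* Fix $y\in Y$ and define
$$b=\min_{t\in[T]}\langle y,z^t-z^0\rangle\in[-B,B],\qquad U_t=b-\langle y,\zeta^t-z^0\rangle.$$
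Note that $U_t\le\langle y,z^1-\zeta^t\rangle\le B$. We claim that

$$\sum_t\mathbb P(U_t>3\alpha_M)\le13M\log(eT/M)\qquad\text{for all }M\in[T].\tag{12}$$

Fix $M$, write $\alpha=\alpha_M$, and let $h$ be the multiple of $\alpha$ in $[b-2\alpha,b-\alpha)$. Call $t$ *deep* if $U_t>3\alpha$. A deep period satisfies $\langle y,\zeta^t-z^0\rangle<h-\alpha$. For each realization of $\zeta^1,\dots,\zeta^T$, define $\chi$ recursively by

$$\chi_t=\begin{cases}1&\text{if }z^t\in\mathcal H^t,\\-1&\text{if }z^t\notin\mathcal H^t,\ t\text{ is deep, and }\zeta^t\notin\mathcal H^t,\\0&\text{otherwise.}\end{cases}$$

If $\chi_t=1$, then $\langle y-y^t,z^t-z^0\rangle>b-h>\alpha$. If $\chi_t=-1$, then $\langle y-y^t,z^0-\zeta^t\rangle>(\alpha-h)+h=\alpha$. If the recursion reached $M$ nonzero entries, the $M$-round rule would have regret greater than $M\alpha=B\sqrt M$, which is impossible. So $(M,h,\chi)$ is a tester.

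For this tester, the factor in (4) is at least $1/2$ when $\chi_t\ne0$. When $\chi_t=0$, the factor is at least 1, and it equals $3/2$ if $t$ is deep. Let $A$ be the number of deep periods. For every realization,
$$\sum_{\text{testers}}\omega^{T+1}\ge(16eT/M)^{-M}\,2^{-M}(3/2)^{A-M}=(48eT/M)^{-M}(3/2)^A.$$
Step 1 and Jensen's inequality give $\mathbb EA\le M\log(48eT/M)/\log(3/2)$. This implies (12).

*Step 3: summation over margins.* Let $K\in[T]$. Since $U_t<3\alpha_1$,
$$U_t\le3\alpha_K+\sum_{M=2}^K3(\alpha_{M-1}-\alpha_M)\,\mathbb 1(U_t>3\alpha_M).$$
Also $\alpha_{M-1}-\alpha_M\le BM^{-3/2}$ for $M\ge2$. Using $\theta_t\le1/s$ and (12), we get

$$\sum_t\theta_t\,\mathbb EU_t\le\frac{3B}{\sqrt K}+\frac{39B}s\int_0^K\frac{\log(eT/v)}{\sqrt v}\,dv\le\frac{3B}{\sqrt K}+\frac{234B\sqrt K\log(eT/K)}s.$$

Put $\lambda=\log(eT/s)\ge1$. If $s>\lambda$, take $K=\lceil s/\lambda\rceil\le\min\{T,2s/\lambda\}$. Then $\log(eT/K)\le\lambda+\log\lambda\le2\lambda$, and so

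$$\sum_t\theta_t\,\mathbb EU_t\le\Psi:=665B\sqrt{\lambda/s}.\tag{13}$$

If $s\le\lambda$, (13) follows from $U_t\le B$.

*Step 4: recovering a model.* Let $\bar\zeta=\sum_t\theta_t\bar\zeta^t$. By (13), $\min_{x\in X^T}\langle y,x-\bar\zeta\rangle\le\Psi$ for every $y\in Y$. Let $x^\theta$ minimize $\max_{y\in Y}\langle y,x-\bar\zeta\rangle$ over $X^T$. By the minimax theorem, this minimum is at most $\Psi$. Therefore, for all $y\in Y$ and $p\in Z$,

$$\langle x^\theta,y\rangle-D_*(y,p)\le\Psi+\sum_t\theta_t\big(\langle\bar\zeta^t,y\rangle-D_*(y,p^t)\big)+\sum_t\theta_t\big(D_*(y,p^t)-D_*(y,p)\big).$$

By (11), the first sum is at most $\sum_t\theta_t\mathrm{OPT}(p^t)+B/\sqrt T$. Since $1/\sqrt T\le\sqrt{\lambda/s}$, maximizing over $y$ proves (5). Item 3 of Assumption 3.1 then gives (6). ∎

*Proof of Proposition 3.1.* Call a period *processed* if the block after its own is complete by time $T$. Fewer than $2W$ periods are unprocessed. For $(y,b)\in\mathbb R^{N+1}$, let
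$$S_{y,b}=\{t:b-\langle y,p^t\rangle>\mathrm{OPT}(p^t)+\epsilon_0\}.$$
The positivity sets of an affine space of functions have VC dimension at most the dimension of that space [24]. By Sauer's lemma, there are at most $(T+1)^{N+1}$ distinct sets $S_{y,b}$.

If a fixed set has $R$ processed periods, the probability that none of them is chosen is at most $e^{-R/W}$. So with probability at least $1-\eta$, every $S_{y,b}$ with no chosen processed period satisfies
$$|S_{y,b}|\le2W+W\log\big((T+1)^{N+1}/\eta\big).$$

Take $y\in Y$ and $b=\min_{x\in X^T}\langle y,x\rangle$. For a chosen processed period $t$, the set $X^T$ contains a point within $\mathrm{OPT}(p^t)+\epsilon_0$ of $p^t$. Hence $t\notin S_{y,b}$, and the size bound applies. Since $b-\langle y,p^t\rangle\le B$ for all $t$,
$$b-\Big\langle y,\sum_t\theta_tp^t\Big\rangle\le\sum_t\theta_t\mathrm{OPT}(p^t)+\epsilon_0+B\|\theta\|_\infty|S_{y,b}|.$$
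The maximum of the left side over $y\in Y$ is the distance from $\sum_t\theta_tp^t$ to $X^T$. ∎

*Proof of Theorem 3.3.* Call an item *covered* once it is the top item of a kept ranking. Every point of $X^T$ vanishes on uncovered items. This is the standard sparsity obstruction on the simplex [18].

(a) Let $h$ be the least $s\in[T]$ with $\epsilon_{(s)}\ge s^{-1/2}$, or $h=T+1$ if there is none. Let $p$ be uniform on a uniformly random set $I$ of $4h$ items. Let $p^t$ be uniform on $[n]$ for $t\le T-h+1$, and let $p^t=p$ afterwards. In the former periods, $\|p^t-p\|_2\le(4h)^{-1/2}\le\epsilon_{(h)}\le\epsilon_t$.

The initial ranking and those kept by period $T-h+1$ are independent of $I$. In expectation they cover at most $(T+1)\,4h/n=h$ of its items. The remaining rankings cover at most $h-1$. Thus the number $R\le4h$ of uncovered items of $I$ has $\mathbb ER\ge2h$, and

$$\mathbb E\operatorname{dist}(p,X^T)\ge\frac{\mathbb E\sqrt R}{4h}\ge\frac{\mathbb ER}{(4h)^{3/2}}\ge\frac1{4\sqrt h}.$$

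Some fixed $I$ attains this bound. If $h=1$, we are done. Otherwise, taking $s=h-1$ shows that $\min_s(s^{-1/2}+\epsilon_{(s)})\le2/\sqrt{h-1}\le3/\sqrt h$.

(b) We use a halving adversary of the kind used in online load balancing [4]. Put
$$R=\min\{\lfloor s/2\rfloor,\ 1+\lfloor\log_2(T/s)\rfloor\},\qquad w=2\lfloor s/(2R)\rfloor.$$
Then $w$ is even, $s/(2R)\le w\le s/R$, and $R\ge\frac13\min\{s,\log(eT/s)\}$.

The construction has $R$ rounds, which occupy the last $(2^R-1)w/2\le T$ periods. Earlier data are arbitrary points of $X$. Before the first round, choose a set $I_1$ of $2^Rw\le2T$ uncovered items.

In round $i$, split $I_i$ into groups of four and present the uniform distribution on each group, one group per period. The round covers at most $|I_i|/4$ items. We may therefore choose $I_{i+1}\subseteq I_i$ of size $|I_i|/2$ that is still uncovered. Since the algorithm is deterministic, this defines a fixed data sequence.

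The $w$ items of $I_{R+1}$ are uncovered at time $T$, and each has probability $1/4$ in $R$ periods of the construction. These periods number at most $wR\le s$. Extend them to a set $S$ of size $s$. The average over $S$ gives each of the $w$ items probability at least $R/(4s)$. Its distance from $X^T$ is therefore at least

$$\frac{\sqrt w\,R}{4s}\ge\sqrt{\frac R{32s}}\ge\frac1{10}\min\Big\{1,\sqrt{\frac{\log(eT/s)}s}\Big\}.\qquad∎$$
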